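# Playing Markov Games Without Observing Payoffs or Assuming Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Ablin and Cohen (2025) showed that a learner who never sees a payoff can come within $O(n\sqrt{T|S|H})$ of a draw in a Markov game whose payoff matrix is skew-symmetric at every state. Here $n$ is the number of actions, $T$ the number of episodes, $S$ the state space and $H$ the horizon. For their two policy-level notions of symmetry, their reduction loses a further factor of $H$. We remove both the symmetry assumption and this factor. In **every** Markov game, with unknown transitions and against any opponent, a polynomial-time learner keeps its total value within expected distance
$$O\big(n\sqrt{T|S|H}+n^2|S|H\log(2H)\big)$$
of the range of totals that self-play can produce. In all three symmetric classes this range is $\{0\}$, and under per-state symmetry the second term is absent. No learner that draws the symmetric games can guarantee a smaller range in any game. The first term is optimal in all parameters. For fixed $n\ge5$ the second is optimal too, including its logarithm. Finally, learners that treat each state separately must lose an extra factor of $\sqrt H$.

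## 1 Introduction

A firm that cannot measure its own returns may still watch a rival and copy it. If the contest is perfectly fair, good copying should produce a tie. Few contests are perfectly fair, and a firm that sees no returns cannot check that its own is. It would like to know what copying achieves regardless.

Feldman, Kalai and Tennenholtz (2010) analyzed the fair case for matrix games. Their *copycat strategy* keeps the total payoff at $O(n\sqrt T)$ in any symmetric zero-sum game. Ablin and Cohen (2025) carried this over to Markov games. They considered symmetry at every state (SSG), symmetry of the value over Markov policies (MSG), and symmetry of the value over history-dependent policies (HSG). Their learning theorem gives $O(n\sqrt{T|S|H})$ for SSGs. They reduce the other two classes to SSGs by redistributing payoffs. This can multiply the payoffs, and hence the bound, by $H$.

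We ask what can be guaranteed in a Markov game with no symmetry at all, and at what rate. The answer is the following principle.

> ***In any Markov game, a copycat can earn what some policy earns against itself, at the same leading rate as in a symmetric game.***

There are two obstacles. First, the earlier strategies only balance the counts of the action pairs $(a,b)$ and $(b,a)$, and balanced play need not resemble self-play. Second, one action can change the remaining payoff by order $H$, so an imbalance at one state is amplified. Avoiding this amplification requires using the transitions, which are unknown. We show that learning them has a cost that can be absorbed into an additive term independent of $T$.

### 1.1 Related work

**Playing without payoffs.** The closest works are Feldman et al. (2010) and Ablin and Cohen (2025), whose model we adopt. Blum and Dutz (2024) also withhold payoffs, but seek to beat opponents with specific behavioral biases. Our opponent is unrestricted.

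**Blackwell approachability.** Ablin and Cohen use the connection between approachability (Blackwell, 1956) and online linear optimization (Abernethy et al., 2011). We add the response-based idea of Bernstein and Shimkin (2015), recently applied to swap regret by Anagnostides et al. (2026). It tracks a sequence of points in the target set instead of projecting onto the set. For $H=1$, our guarantee follows from their method with the identity as the response map. Yu et al. (2021) study approachability in Markov games with unknown transitions. Their learner is given the target set and the return function, and transition estimation enters their leading term. Our target depends on the unknown transitions.

**Learning in Markov games.** We use several standard tools: potential-based shaping (Ng et al., 1999), summing variances along an episode (Azar et al., 2017), estimating transitions from doubling batches (Zhang et al., 2024), and the log-determinant argument of online regression (Azoury and Warmuth, 2001). In matrix games with noisy payoffs, Maiti et al. (2023) and Zhang (2026) use the opponent's observed actions to offset estimation error. Our treatment of transition error is similar in spirit. The main new ingredient is a norm built from the Bellman equations of imagined self-play, together with a bonus that keeps the real transition noise small in that norm.

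## 2 Preliminaries

### 2.1 Markov games

The state space is layered, $S=S_1\sqcup\dots\sqcup S_H$ with $S_1=\{s_1\}$, so $|S|\ge H$. Both players have the action set $A=\{1,\dots,n\}$. Put
$$Z_h=S_h\times A\times A,\qquad Z=\bigcup_hZ_h,\qquad d=|Z|=n^2|S|.$$
At a triple $z=(s,a,b)\in Z_h$, the learner, who played $a$, gains $u(z)\in[-1,1]$. The next state is drawn from $P(z)\in\Delta(S_{h+1})$. We set $S_{H+1}=\emptyset$ and $P(z)=0$ for $z\in Z_H$.

A policy maps histories to mixed actions. It is *Markov* if it depends only on the current state. The players randomize independently, and $V^{\pi^1,\pi^2}(s)$ denotes the learner's expected total payoff from $s$ onward.

### 2.2 Online linear optimization with changing norms

For a positive semidefinite matrix $M$, define
$$\|v\|_{M^{-1}}^2=\sup_\theta\{2v\cdot\theta-\theta^\top M\theta\}.$$
Each matrix we use is positive definite on a block of coordinates and zero elsewhere. On vectors supported in that block, this is the Hilbert norm given by the inverse of the block. The definition shows that the norm decreases as $M$ increases, and that
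$$\|v+v'\|^2_{(M+M')^{-1}}\le\|v\|^2_{M^{-1}}+\|v'\|^2_{(M')^{-1}}.\tag{1}$$

**Lemma 1.** *Let $\zeta_1,\dots,\zeta_m$ be bounded vector martingale differences. Let $|\cdot|_1\ge\dots\ge|\cdot|_m$ be uniformly bounded Hilbert norms, with $|\cdot|_i$ determined before $\zeta_i$ is drawn. Then $\mathbb E|\sum_i\zeta_i|_m^2\le\sum_i\mathbb E|\zeta_i|_i^2$.*

*Proof.* Let $X_i=\zeta_1+\dots+\zeta_i$. The cross term has mean zero, so $\mathbb E|X_i|_i^2=\mathbb E|X_{i-1}|_i^2+\mathbb E|\zeta_i|_i^2$. Use $|X_{i-1}|_i\le|X_{i-1}|_{i-1}$ and induct. ∎

## 3 Problem definition and main results

A fixed game is played for $T$ episodes. The learner knows the layers, $n$ and $T$, but neither $P$ nor $u$. Before episode $t$ it selects a Markov policy $\pi^1_t$. The opponent selects any policy $\pi_t^2$, and may know the game, the learner's algorithm and the whole past. The learner then sees the trajectory $z_{t,h}=(s_{t,h},a_{t,h},b_{t,h})$, $h=1,\dots,H$, and no payoffs. Write
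$$V_t=V^{\pi_t^1,\pi_t^2}(s_1),\qquad R_t=\sum_hu(z_{t,h}).$$

**Definition 1 (Self-play range).** Let $\underline v=\min_\pi V^{\pi,\pi}(s_1)$ and $\overline v=\max_\pi V^{\pi,\pi}(s_1)$, where $\pi$ ranges over Markov policies. The learner's objective is
$$\mathrm{Gap}(T)=\mathbb E\,\mathrm{dist}\Big(\sum_{t=1}^TV_t,\ [T\underline v,\,T\overline v]\Big).$$

By continuity, every point of $[\underline v,\overline v]$ is the self-play value of some Markov policy.

**Definition 2 (Ablin and Cohen, 2025).** A game is an *SSG* if $u(s,a,b)=-u(s,b,a)$ for all $s,a,b$. It is an *MSG* if $V^{\pi,\pi'}(s_1)=-V^{\pi',\pi}(s_1)$ for all Markov $\pi,\pi'$. It is an *HSG* if this identity holds for all policies.

In each of these classes $\underline v=\overline v=0$. Then $\mathrm{Gap}(T)=\mathbb E|\sum_tV_t|$, which is exactly the objective of Ablin and Cohen.

### 3.1 Our results

**Theorem 1.** *Algorithm 1 runs in time $\mathrm{poly}(|S|,n,T)$. In every Markov game and against every opponent, it guarantees*
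$$\mathrm{Gap}(T)=O\big(n\sqrt{T|S|H}+n^2|S|H\log(2H)\big).$$
*In an SSG, the same algorithm guarantees $\mathrm{Gap}(T)=O(n\sqrt{T|S|H})$. The implied constants are universal.*

The SSG clause recovers Theorem 3 of Ablin and Cohen. For their other classes we obtain a better bound, and it is stable under errors in the symmetry of the values.

**Corollary 1.** *Suppose $|V^{\pi,\pi'}(s_1)+V^{\pi',\pi}(s_1)|\le\varepsilon$ for all Markov $\pi,\pi'$. Then Algorithm 1 guarantees*
$$\mathbb E\Big|\sum_tV_t\Big|\le\frac{\varepsilon T}2+O\big(n\sqrt{T|S|H}+n^2|S|H\log(2H)\big).$$
*This applies with $\varepsilon=0$ to every MSG and every HSG.*

Next, the self-play range is the right benchmark in each individual game.

**Proposition 1.** *Fix $P$ and an opponent who always plays a Markov policy $\pi$. Suppose a learner has $\mathbb E\sum_tV_t=o(T)$ for every SSG payoff. Then $\frac1T\mathbb E\sum_tV_t\to V^{\pi,\pi}(s_1)$ for every payoff $u$.*

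Finally, we give lower bounds on the rate. Call a learner *state-wise* if its mixed action at a state depends only on the action pairs seen earlier at that state. Both strategies of Ablin and Cohen are state-wise when ties are broken locally.

**Proposition 2.** *Let $n\ge5$, $H\ge4$, $|S|\ge4H$ and $T\ge1$. For every learner there are an MSG of this size and an opponent such that*
$$-\mathbb E\sum_tV_t=\Omega\Big(\min\big\{HT,\ n\sqrt{T|S|H}\big\}+|S|H\log\big(1+T/|S|\big)\Big).$$
*For a state-wise learner, the right side can be replaced by $\Omega(\min\{HT,\ nH\sqrt{T|S|}\})$.*

The bound $n\sqrt{T|S|H}$ is stated by Ablin and Cohen as their Proposition 1. Their proof chooses the payoffs after the play. Our objective concerns a game fixed in advance, so Appendix B includes a proof for that setting.

**Significance of results.** In the setting of Proposition 2, the minimax gap is $\Theta(n\sqrt{T|S|H})$ once $T\ge n^2|S|H\log^2(2H)$. For fixed $n$ and all $T\ge|S|\sqrt H$, it is
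$$\Theta\big(\sqrt{T|S|H}+|S|H\log H\big).$$
Both statements hold for the class of MSGs and for the class of all Markov games. Symmetry therefore determines where the learner's payoff ends up, but does not improve the leading rate. The state-wise lower bound shows that a sharper analysis of the earlier algorithms could not give Theorem 1, even for MSGs.

## 4 Copycat strategy in arbitrary Markov games

In this section we prove the general bound of Theorem 1.

An example shows why balancing counts is insufficient. Let $H=1$, $n=2$ and $u(a,b)=\mathbf 1\{a=b\}$, so $\underline v=1/2$. Let the opponent play the action that the copycat of Feldman et al. is less likely to play. When the counts are balanced, a match has probability at most $1/2$. After a mismatch unbalances them, the copycat moves deterministically, and the opponent forces a second mismatch that restores the balance. The copycat earns at most $(T+1)/3$ in expectation.

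Our learner instead maintains a *shadow policy* $y_t$. At each visited state, it compares the real action pair with a pair drawn from $y_t$ playing itself. For a scalar or vector function $\psi$ on $Z$, a bar in episode $t$ denotes this shadow average:
$$\overline\psi(s)=\sum_{a,b}y_t(a|s)\,y_t(b|s)\,\psi(s,a,b).$$

### 4.1 The algorithm

Set
$$K=d\log_2(2+2HT/d),\qquad B=K+\sqrt{dT/H},\qquad\alpha=\lceil HT/B\rceil.$$
Then $d\le K\le B$, $\alpha\ge1$ and $HT/\alpha\le B$.

**Transition estimates.** Split the successive visits to each $z$ into batches $k=0,1,\dots$ of sizes $2^k$. Let $\hat P(z,0)=0$. Once batch $k-1$ is complete, let $\hat P(z,k)$ be the empirical distribution of the next states in that batch. For $z\in Z_H$, all estimates are zero.

Let $k_t(z)\le\log_2T$ be the batch that a visit to $z$ in episode $t$ would join. This is known before the episode, since $z$ is visited at most once in it. Put
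$$\hat P_t(z)=\hat P(z,k_t(z)),\qquad\rho_t(z)=2^{-k_t(z)}.$$
A triple visited $N$ times has at most $\log_2(2+2N)$ nonempty batches. Each batch contributes at most one to the following sum, so concavity gives
$$\sum_{t,h}\rho_t(z_{t,h})\le K.\tag{2}$$

**Features.** Work in a Euclidean space with three kinds of orthonormal basis vectors: $e_z$ for $z\in Z$; $e_{z,k}$ for $z\in Z$ and $0\le k\le\log_2T$; and $e_s$ for $s\in S$. Their coefficients will represent payoffs, estimation errors and state values, respectively. Functions and distributions on states are viewed as vectors in the span of the $e_s$. Define
$$o_t(z)=e_z+e_{z,k_t(z)},\qquad\phi_t(z)=o_t(z)+\hat P_t(z),$$
$$g_{t,h}=\overline\phi_t(s_{t,h})-e_{s_{t,h}},\qquad f_t=\sum_h\big(\phi_t(z_{t,h})-\overline\phi_t(s_{t,h})\big),\qquad F_t=\sum_{\tau<t}f_\tau.$$
The vector $g_{t,h}$ encodes a Bellman residual of shadow self-play. The vector $F_t$ is the accumulated discrepancy between real and shadow play.

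**Norms.** Let $\Lambda_h$ be the diagonal matrix with entry $\alpha$ at $z\in Z_h$, entry $2^k$ at $(z,k)$ for $z\in Z_h$, entry $1$ at $s\in S_h\cup S_{h+1}$, and zeros elsewhere. Put
$$G_{t,h}=\Lambda_h+\sum_{\tau<t}g_{\tau,h}g_{\tau,h}^\top,\qquad\Sigma_{t,h}=\sum_{j=h}^H(\Lambda_j+G_{t,j}),\qquad\|\cdot\|_{t,h}=\|\cdot\|_{\Sigma_{t,h}^{-1}}.$$
These norms are nonincreasing in $t$, and $\|\cdot\|_{t,1}\le\|\cdot\|_{t,h}$. On vectors supported on $S_h$ we have $\|\cdot\|_{t,h}\le\|\cdot\|_2$. The norm $\|\cdot\|_{t,H+1}$ is applied only to the zero vector. Finally, define the bonus
$$q_t(z)=\|\hat P_t(z)\|^2_{t,h+1}\qquad(z\in Z_h).$$

> **Algorithm 1: Shadow copycat**
>
> For $t=1,\dots,T$:
>
> 1. Compute $\theta_t=-\Sigma_{t,1}^{-1}F_t$.
> 2. Form the virtual payoff $M_t(z)=\theta_t\cdot\phi_t(z)+3q_t(z)+15\rho_t(z)$.
> 3. At every state $s$, find mixed actions $x_t(\cdot|s)$ and $y_t(\cdot|s)$ such that
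> $$\min_b\sum_ax_t(a|s)M_t(s,a,b)\ge\overline M_t(s)-\frac1{HT}.\tag{3}$$
> 4. Play $\pi^1_t=x_t$ and observe the trajectory. Update the batches, $F_{t+1}$ and $G_{t+1,h}$.

To carry out Step 3, solve the matrix game $M_t(s,\cdot,\cdot)$. Take $x_t$ optimal for the maximizer and $y_t$ optimal for the minimizer. The left side of (3) is then the value of that game, and $\overline M_t(s)$ is at most the value.

The entries of $M_t$ are $O(HT)$. The slack in (3) therefore allows both mixed actions to be rounded to a fixed dyadic grid of inverse-polynomial mesh, which keeps all bit lengths polynomial. Each episode requires $H$ matrix inversions of polynomial size and $|S|$ matrix games. This proves the running-time claim.

The analysis rests on two lemmas, proved in Appendix A. With $e_{s_{t,H+1}}=0$, define
$$\xi_{t,h}=e_{s_{t,h+1}}-P(z_{t,h}),\qquad\Xi=\sum_{t,h}\xi_{t,h},\qquad\|\cdot\|_*=\|\cdot\|_{T+1,1}.$$

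**Lemma 2 (Discrepancy).** *Against every opponent, $\mathbb E\big[\|F_{T+1}\|_*^2+\|\Xi\|_*^2\big]\le174B$.*

**Lemma 3 (Error for a fixed function).** *Fix $W:S\to[-H,H]$. Let $\delta_{z,k}=(P(z)-\hat P(z,k))\cdot W$ if $\hat P(z,k)$ is defined by the end of play, and let $\delta_{z,k}=0$ otherwise. Then $\mathbb E\sum_{z,k}2^k\delta_{z,k}^2\le3H^2K$.*

### 4.2 Reducing payoff to discrepancy

*Proof of the general bound in Theorem 1.* Define, backward over the layers,
$$Q(z)=u(z)+P(z)\cdot W,\qquad W(s)=\min_{y\in\Delta(A)}\sum_{a,b}y(a)y(b)Q(s,a,b).$$
Backward induction gives $W(s)=\min_\pi V^{\pi,\pi}(s)$ over Markov $\pi$. In particular, $W(s_1)=\underline v$ and $|W|,|Q|\le H$.

Let $\theta^\star$ have coordinate $u(z)$ at $z$, coordinate $W(s)$ at $s$, and coordinate $\delta_{z,k}$ at $(z,k)$, with $\delta$ as in Lemma 3. This vector depends on the play, and we use it only in pathwise statements. For every $t$ and $z$ we have $\theta^\star\cdot\phi_t(z)=Q(z)$. Hence, in episode $t$,
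$$\theta^\star\cdot g_{t,h}=\overline Q(s_{t,h})-W(s_{t,h})\in[0,2H].\tag{4}$$

Let $\Gamma=\sum_{t,h}\theta^\star\cdot g_{t,h}$ and $X=F_{T+1}+\Xi$. With $W(s_{t,H+1})=0$, each step satisfies
$$\theta^\star\cdot\big(\phi_t(z_{t,h})-\overline\phi_t(s_{t,h})+g_{t,h}+\xi_{t,h}\big)=u(z_{t,h})+W(s_{t,h+1})-W(s_{t,h}).$$
Summing over all steps gives
$$\sum_tR_t-T\underline v=\Gamma+\theta^\star\cdot X.\tag{5}$$

Put $Y=\sum_h\theta^{\star\top}\Lambda_h\theta^\star$. By (4),
$$\theta^{\star\top}\Sigma_{T+1,1}\theta^\star=2Y+\sum_{t,h}(\theta^\star\cdot g_{t,h})^2\le2Y+2H\Gamma.$$
Young's inequality now yields
$$-\theta^\star\cdot X\le\frac{2Y+2H\Gamma}{2H}+\frac H2\|X\|_*^2.$$
When we substitute this into (5), $\Gamma$ cancels. In other words, the residuals that enlarge the norm of $\theta^\star$ are paid for by the payoff they earn. We obtain
$$T\underline v-\sum_tR_t\le\frac YH+\frac H2\|X\|_*^2.\tag{6}$$

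Since $B^2\ge dT/H$, we have $\alpha d\le d+dHT/B\le2H^2B$. By Lemma 3,
$$\mathbb EY\le\alpha d+2|S|H^2+3H^2K\le7H^2B.$$
Lemma 2 gives $\mathbb E\|X\|_*^2\le348B$. The right side of (6) is nonnegative, so
$$\mathbb E\Big(T\underline v-\sum_tR_t\Big)^+\le181HB.$$
The algorithm does not depend on $u$. Applying the argument to $-u$, for the same law of play, gives the same bound on $\mathbb E(\sum_tR_t-T\overline v)^+$.

The variables $R_t-V_t$ are martingale differences of variance at most $H^2$. Hence
$$\mathbb E\Big|\sum_t(R_t-V_t)\Big|\le H\sqrt T\le\sqrt{dHT},\tag{7}$$
and $\mathrm{Gap}(T)\le362HB+\sqrt{dHT}$.

Finally, let $r=T/(dH)$. Then $2+2HT/d\le2H^2(1+r)$ and $\log_2(1+r)\le2\sqrt r$. Therefore
$$HB\le3\sqrt{dHT}+dH\log_2(2H^2),$$
which proves the bound. ∎

## 5 Copycat strategy in SSG, MSG and HSG

*Proof of the SSG clause in Theorem 1.* If $HT<d$, the trivial bound $HT\le\sqrt{dHT}$ suffices. Otherwise $K\le2HT$ and $\sqrt{dT/H}\le T$, so $\alpha B\le B+HT\le4HT$.

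Take $\theta^\star=\sum_zu(z)e_z$. Skew-symmetry gives $\overline u(s)=0$ for every shadow policy. Thus $\theta^\star\cdot g_{t,h}=0$ and $\theta^\star\cdot F_{T+1}=\sum_tR_t$. By Cauchy–Schwarz and Lemma 2,
$$\mathbb E\Big|\sum_tR_t\Big|\le\sqrt{2\alpha d}\,\sqrt{174B}=O(\sqrt{dHT}).$$
Combine this with (7). ∎

*Proof of Corollary 1.* Taking $\pi'=\pi$ shows that $[\underline v,\overline v]\subseteq[-\varepsilon/2,\varepsilon/2]$. Apply Theorem 1. ∎

### 5.1 Drawing symmetric games forces self-play

*Proof of Proposition 1.* Let $\mu_T(z)$ be the expected fraction of episodes that visit $z$. It does not depend on $u$. Let $\mu$ be any limit point, with marginals $\mu(s,a)$ for the learner's action and $\mu(s)$ for the state.

For $a\ne b$, apply the hypothesis to the SSG payoff equal to $1$ at $(s,a,b)$, to $-1$ at $(s,b,a)$, and to zero elsewhere. This gives $\mu(s,a,b)=\mu(s,b,a)$. The opponent randomizes independently, so $\mu(s,a,b)=\mu(s,a)\pi(b|s)$. Summing the equality $\mu(s,a)\pi(b|s)=\mu(s,b)\pi(a|s)$ over $b$ gives $\mu(s,a)=\mu(s)\pi(a|s)$.

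Also $\mu(s_1)=1$, and $\mu(s')=\sum_z\mu(z)P(s'|z)$ for $s'\ne s_1$. By induction over the layers, $\mu$ is the occupancy measure of $(\pi,\pi)$. Hence $\frac1T\mathbb E\sum_tV_t=\mu_T\cdot u$ converges to $V^{\pi,\pi}(s_1)$. ∎

## 6 Limitations

We do not determine the optimal dependence on $n$ in the additive term. The bounds hold in expectation, and the algorithm is given $T$. Its matrix inversions make it more expensive than a state-wise copycat. In a very asymmetric game, $\underline v$ can be far below the minimax value. Proposition 1 shows that this is unavoidable for a learner that must also draw the symmetric games.

## A Proof of Lemmas 2 and 3

Write
$$\epsilon_{t,h}=\hat P_t(z_{t,h})-P(z_{t,h}),\qquad\ell_{t,h}=\|g_{t,h}\|^2_{G_{t,h}^{-1}},$$
and define
$$\mathcal L=\mathbb E\sum_{t,h}\ell_{t,h},\qquad\mathcal V=\mathbb E\sum_t\Big(\|e_{s_1}\|_{t,1}^2+\sum_h\|\xi_{t,h}\|_{t,h+1}^2\Big),$$
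$$D_\rho=\mathbb E\sum_{t,h}\big(\overline\rho_t(s_{t,h})-\rho_t(z_{t,h})\big),\qquad D_q=\mathbb E\sum_{t,h}\big(\overline q_t(s_{t,h})-q_t(z_{t,h})\big).$$
All four quantities are finite. The last two may have either sign, and the bonuses in the algorithm will cancel them exactly. By (2),
$$\mathbb E\sum_{t,h}\overline\rho_t(s_{t,h})\le K+D_\rho.\tag{8}$$

### A.1 Estimation errors

**Lemma 4.** *We have*
$$\mathbb E\sum_{t,h}\|\epsilon_{t,h}\|_2^2\le3K,\qquad\mathbb E\sum_{t,h}\frac{\|\epsilon_{t,h}\|^2_{t,h+1}}{\rho_t(z_{t,h})}\le d+4\mathcal V.$$

*Proof of Lemmas 3 and 4.* Let $N_{z,k}$ be the final number of visits in batch $k$ of $z$, which may be incomplete. Let $\Xi_{z,k}$ be the sum of $\xi_{t,h}$ over those visits. Whether a visit belongs to the batch is known before the next state is drawn. Thus $\Xi_{z,k}$ is a sum of martingale differences, and
$$\mathbb E\|\Xi_{z,k}\|_2^2\le\mathbb EN_{z,k},\qquad\mathbb E(\Xi_{z,k}\cdot W)^2\le H^2\,\mathbb EN_{z,k}.$$
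If the batch is complete, then $\hat P(z,k+1)-P(z)=2^{-k}\Xi_{z,k}$. Also, (2) says that $\sum_{z,k}2^{-k}N_{z,k}\le K$.

For Lemma 3, the terms with index zero contribute at most $dH^2$. The others contribute at most
$$\sum_{z,k}2^{k+1}4^{-k}H^2\,\mathbb EN_{z,k}\le2H^2K.$$

The estimate $\hat P(z,k+1)$ is in force for at most $2^{k+1}$ visits. The same calculation therefore bounds the first sum of Lemma 4 by $d+2K\le3K$.

In the second sum, visits in batch zero contribute at most $d$. Fix $z\in Z_h$ and $k\ge0$. Let $\tau$ be the episode in which batch $k$ is completed, or $T$ if it never is. The norms decrease with time, so the visits in batch $k+1$ contribute at most
$$2^{k+1}\cdot2^{k+1}\cdot4^{-k}\|\Xi_{z,k}\|^2_{\tau,h+1}=4\|\Xi_{z,k}\|^2_{\tau,h+1}.$$
The norms $\|\cdot\|_{\min(t,\tau),h+1}$ are nonincreasing, and each is known before episode $t$. Lemma 1 gives
$$\mathbb E\|\Xi_{z,k}\|^2_{\tau,h+1}\le\mathbb E\sum_t\mathbf 1\{z_{t,h}=z,\ k_t(z)=k\}\,\|\xi_{t,h}\|^2_{t,h+1}.$$
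Every step belongs to exactly one batch, so the right sides sum to at most $\mathcal V$. ∎

### A.2 Bellman features

**Lemma 5.** $\mathcal L\le12K+3D_\rho$.

*Proof.* The vector $g_{t,h}$ has four parts on disjoint coordinates: the $z$ coordinates, the $(z,k)$ coordinates, $S_h$ and $S_{h+1}$. Each part has Euclidean norm at most one. Hence $\ell_{t,h}\le4$, and so $\ell_{t,h}\le3\ln(1+\ell_{t,h})$.

Take determinants on the block where $\Lambda_h$ is positive. The rank-one determinant formula and Hadamard's inequality give
$$\sum_t\ln(1+\ell_{t,h})=\ln\frac{\det G_{T+1,h}}{\det\Lambda_h}\le\sum_i\ln\Big(1+\frac{\sum_tg_{t,h}(i)^2}{\Lambda_h(i,i)}\Big).$$
Sum over $h$. By $\ln(1+x)\le x$, the coordinates $i=(z,k)$ contribute at most $\sum_{t,h}\overline\rho_t(s_{t,h})$.

There are at most $d+2|S|\le3d$ other pairs $(h,i)$. Their denominators are at least one, and their numerators sum to at most $3HT$. By concavity, they contribute at most $3d\ln(1+HT/d)\le3K$. Now (8) gives $\mathcal L\le3(4K+D_\rho)$. ∎

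### A.3 Transition noise

**Lemma 6.** $\mathcal V\le46B+2D_q+8D_\rho$.

*Proof.* Given the past and $z_{t,h}$, the vector $e_{s_{t,h+1}}$ has mean $P(z_{t,h})$. The variance identity in a Hilbert space therefore gives
$$\mathcal V=\mathbb E\sum_{t,h}\Big(\|e_{s_{t,h}}\|_{t,h}^2-\|P(z_{t,h})\|_{t,h+1}^2\Big).\tag{9}$$

Fix $t,h$, and abbreviate $s=s_{t,h}$ and $z=z_{t,h}$. We have matching decompositions
$$e_s=-g_{t,h}+\overline o_t(s)+\overline{\hat P}_t(s),\qquad\Sigma_{t,h}=G_{t,h}+\Lambda_h+\Sigma_{t,h+1}.$$
Apply (1), and then Jensen's inequality to the two shadow averages. This yields
$$\|e_s\|^2_{t,h}\le\ell_{t,h}+\frac1\alpha+\overline\rho_t(s)+\overline q_t(s).\tag{10}$$
Both $P(z)$ and $\hat P_t(z)$ have $\|\cdot\|_{t,h+1}$-norm at most one. Hence
$$q_t(z)-\|P(z)\|_{t,h+1}^2\le2\|\epsilon_{t,h}\|_{t,h+1}\le\frac{\|\epsilon_{t,h}\|_{t,h+1}^2}{8\rho_t(z)}+8\rho_t(z).\tag{11}$$

Insert (10) and (11) into (9). Using (2), (8) and Lemmas 4 and 5, we get
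$$\mathcal V\le\mathcal L+\frac{HT}\alpha+(K+D_\rho)+D_q+\frac{d+4\mathcal V}8+8K\le23B+4D_\rho+D_q+\frac{\mathcal V}2.$$
Rearranging proves the lemma. ∎

### A.4 Completing the proof

*Proof of Lemma 2.* Substitute $\hat P_t(z_{t,h})=\epsilon_{t,h}+e_{s_{t,h+1}}-\xi_{t,h}$ and $\overline\phi_t(s_{t,h})=g_{t,h}+e_{s_{t,h}}$ into the definition of $f_t$. The state vectors telescope, leaving
$$f_t=\sum_h\big(o_t(z_{t,h})+\epsilon_{t,h}-g_{t,h}\big)-\Big(e_{s_1}+\sum_h\xi_{t,h}\Big).$$
Apply (1) to the first sum, pairing $o_t(z_{t,h})+\epsilon_{t,h}$ with $\Lambda_h$ and $-g_{t,h}$ with $G_{t,h}$. Its squared $\|\cdot\|_{t,1}$-norm is at most
$$\sum_h\Big(\frac1\alpha+\rho_t(z_{t,h})+\|\epsilon_{t,h}\|_2^2+\ell_{t,h}\Big).$$
The norm is fixed during the episode, so the terms in the second bracket are orthogonal in expectation. Its expected squared norms sum over $t$ to at most $\mathcal V$. By (2) and Lemmas 4 and 5,
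$$\mathbb E\sum_t\|f_t\|_{t,1}^2\le2(B+K+3K+\mathcal L)+2\mathcal V\le34B+6D_\rho+2\mathcal V.\tag{12}$$

Given the past and the current state, the two actions are independent. Thus (3) implies $\mathbb E\sum_{t,h}(M_t(z_{t,h})-\overline M_t(s_{t,h}))\ge-1$. Equivalently,
$$\mathbb E\sum_t\theta_t\cdot f_t\ge3D_q+15D_\rho-1.\tag{13}$$
The norms decrease and $\theta_t=-\Sigma_{t,1}^{-1}F_t$, so
$$\|F_{t+1}\|_{t+1,1}^2\le\|F_t\|_{t,1}^2-2\theta_t\cdot f_t+\|f_t\|_{t,1}^2.$$
Sum over $t$, and use (12), (13) and then Lemma 6:
$$\mathbb E\|F_{T+1}\|_*^2+\mathcal V\le2+34B-6D_q-24D_\rho+3\mathcal V\le2+172B\le174B.$$
Finally, Lemma 1 gives $\mathbb E\|\Xi\|_*^2\le\mathbb E\sum_{t,h}\|\xi_{t,h}\|^2_{t,1}\le\mathcal V$. ∎

## B Lower bound analysis

The opponent will reveal its information gradually, as in repeated games with incomplete information (Aumann and Maschler, 1995).

We use the van Trees inequality (Gill and Levit, 1995) in the following form. Let $w$ have a smooth density on a compact interval, vanishing at the endpoints, with Fisher information $I_0$. Let an observation take finitely many values, with probabilities positive and smooth in $w$, and with Fisher information at most $I$. Then the expected posterior variance of $w$ is at least $1/(I_0+I)$.

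### B.1 Matrix games

**Lemma 7.** *There is a universal $\kappa>0$ such that, for $n\ge5$, each of the following is achieved by some random skew-symmetric $U\in[-2,2]^{n\times n}$ and some opponent who knows $U$. Here $a_k$ and $b_k$ are the actions of the learner and the opponent in round $k$.*

1. *For a given $N\ge1$, every learner who sees only actions has $\mathbb EU(a_k,b_k)\le-\kappa\min\{1,n/\sqrt N\}$ for $k\le N$, and $\mathbb EU(a_k,b_k)\le0$ for $k>N$.*
2. *Every learner has $\mathbb EU(a_k,b_k)\le-\kappa/k$ for all $k$, when after each round both players also see a coin with heads probability $\frac12+\frac18U(a_k,b_k)$.*

*Proof.* For part 1, set $m=\lfloor(n-1)/4\rfloor$, $L=\lceil N/m^2\rceil$ and $\gamma=L^{-1/2}$. For part 2, set $m=1$, $L=\infty$ and $\gamma=1$. Let $\eta=1/100$.

**The matrix.** The actions are $\mathsf o$, $\mathsf c_i^\pm$ and $\mathsf r_j^\pm$ for $1\le i,j\le m$. Any remaining actions are copies of $\mathsf o$. Independently draw uniform signs $\sigma_i$ and $\sigma_{ij}$, and numbers $w_{ij}\in[-\eta^5,\eta^5]$ with density $\eta^{-5}\cos^2(\pi w/(2\eta^5))$. This density has $I_0=\pi^2\eta^{-10}$. With $\bullet$ standing for either sign, set
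$$U(\mathsf c_i^\pm,\mathsf o)=1\pm\eta\sigma_i,\qquad U(\mathsf r_j^\pm,\mathsf c_i^\bullet)=1\pm\eta^3\sigma_{ij}+w_{ij},\qquad U(\mathsf o,\mathsf r_j^\bullet)=1,$$
$$U(\mathsf c_i^\bullet,\mathsf c_{i'}^\bullet)=\eta^2\operatorname{sgn}(i-i'),\qquad U(\mathsf r_j^\bullet,\mathsf r_{j'}^\bullet)=\eta^4\operatorname{sgn}(j-j').$$
Skew-symmetry determines the other entries.

**The opponent.** It goes through the pairs $(i,j)$ in lexicographic order, spending a phase of $L$ rounds on each. Afterward it plays an optimal strategy of $U$, which holds the learner's expected payoff to at most zero. At the start of phase $(i,j)$ we announce $\sigma_i$ and $\sigma_{ij}$. This can only help the learner.

In that phase, write $\mathsf c=\mathsf c_i^{\sigma_i}$, $\mathsf r=\mathsf r_j^{\sigma_{ij}}$ and $w=w_{ij}$. Before a round, let a tilde denote the posterior mean given the public history, and let $\lambda\le\eta^{10}$ be the posterior variance of $w$. Define a distribution $p$ on $\{\mathsf o,\mathsf c,\mathsf r\}$ by
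$$(p_{\mathsf o},p_{\mathsf c},p_{\mathsf r})\ \propto\ \big(\tilde U(\mathsf r,\mathsf c),\ 1+\gamma\lambda,\ \tilde U(\mathsf c,\mathsf o)\big).$$
The opponent draws $b$ from $p+\gamma(w-\tilde w)(e_{\mathsf r}-e_{\mathsf c})$. The three weights lie in $[1,1.01]$, so both distributions have all three probabilities in $[1/4,1/2]$.

**The gain in one round.** Each factor in the likelihood of the history involves only one $w_{ij}$, besides announced signs. The parameters therefore stay independent under the posterior, and unannounced signs have mean zero. For any action $a$,
$$\mathbb E[U(b,a)\mid\text{history}]=\tilde U(p,a)+\gamma\lambda\,\mathbf 1\{a\in\{\mathsf c_i^\pm,\mathsf r_j^\pm\}\}.\tag{14}$$
We claim that this is always at least $\gamma\lambda/4$. The definition of $p$ gives
$$\tilde U(p,\mathsf o)=\gamma\lambda p_{\mathsf r},\qquad\tilde U(p,\mathsf c)=0,\qquad\tilde U(p,\mathsf r)=-\gamma\lambda p_{\mathsf o}.$$
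This proves the claim for these three actions and the copies of $\mathsf o$.

For $\mathsf c_{i'}^\pm\ne\mathsf c$ and $\mathsf r_{j'}^\pm\ne\mathsf r$, we have
$$\tilde U(p,\mathsf c_{i'}^\pm)-\tilde U(p,\mathsf c)\ge p_{\mathsf o}\eta(1\mp\tilde\sigma_{i'})+p_{\mathsf c}\eta^2\operatorname{sgn}(i-i')-2\eta^3,$$
$$\tilde U(p,\mathsf r_{j'}^\pm)-\tilde U(p,\mathsf r)\ge p_{\mathsf c}\eta^3(1\mp\tilde\sigma_{ij'})+p_{\mathsf r}\eta^4\operatorname{sgn}(j-j')-\eta^5.$$
If the primed index is smaller than the current one, the first term is nonnegative and the sign in the second term is $+1$. Otherwise the factor $1\mp\tilde\sigma$ is at least one. In all cases both differences are at least $\eta^4/8$. Since $\gamma\lambda\le\eta^{10}$, the claim follows.

Given the history, the learner's action is independent of $(U,b)$. Its expected loss in the round is therefore at least $\gamma\,\mathbb E\lambda/4$.

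**The posterior variance.** The history before the phase is independent of $w$. Within the phase, conditional Fisher informations add. An opponent action contributes at most $8\gamma^2$, a learner action contributes zero, and a coin contributes at most one.

In part 1, the van Trees inequality gives $\mathbb E\lambda\ge1/(I_0+8)$ throughout each phase. The phases cover $m^2L\ge N$ rounds, and $\gamma=\Omega(\min\{1,n/\sqrt N\})$. In part 2, it gives $\mathbb E\lambda\ge1/(I_0+9k)$ in round $k$. Both parts follow. ∎

### B.2 Markov games

*Proof of Proposition 2.* We place independent copies of the matrix and opponent of Lemma 7 at certain *decision states*. In both constructions, the schedule of visits to decision states does not depend on the actions and can be drawn in advance.

Conditional on that schedule, the lemma applies at each decision state, because a matrix learner can simulate the play at all the others. We bound the loss averaged over the matrices. Some fixed choice of matrices then gives at least that loss.

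**First construction.** Divide $|S|-1$ decision states as evenly as possible among layers $2,\dots,H$. All transitions are uniform. The payoff is zero at $s_1$ and $U_s/2$ at each decision state $s$. This game is both an SSG and an MSG.

In a layer of width $\nu\ge|S|/(2H)$, use part 1 of the lemma with $N=\lceil T/\nu\rceil$. The number $T_s$ of visits to a state is binomial with mean $T/\nu$, and $\mathbb ET_s^2\le2NT/\nu$. Since $\min\{x,N\}\ge x-x^2/(4N)$, we get
$$\mathbb E\min\{T_s,N\}\ge\frac T{2\nu}.\tag{15}$$
The layer thus contributes a loss of $\Omega(\min\{T,n\sqrt{\nu T}\})$. Summing over layers gives $\Omega(\min\{HT,n\sqrt{T|S|H}\})$.

**Second construction.** Layer 2 consists of $\nu=|S|-2H+3\in[|S|/2,|S|]$ decision states, entered uniformly. Layers $3,\dots,H$ form two deterministic chains, paying $+1$ and $-1$ per step. From $(s,a,b)$ in layer 2, the game enters the positive chain with probability $\frac12+\frac18U_s(a,b)$, and the negative chain otherwise. The first two layers pay zero. For Markov policies,
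$$V^{\pi,\pi'}(s_1)=\frac{H-2}{4\nu}\sum_{s\in S_2}\pi(\cdot|s)^\top U_s\,\pi'(\cdot|s),$$
so this game is an MSG.

The chain entered reveals exactly the coin in part 2 of the lemma. In episode $t$, the number $J_t$ of earlier visits to the current decision state has mean $(t-1)/\nu$. By Jensen's inequality, the total expected loss is at least
$$\frac{\kappa(H-2)}4\sum_{t=1}^T\mathbb E\frac1{1+J_t}\ge\frac{\kappa(H-2)}4\sum_{t=1}^T\frac\nu{\nu+t-1}=\Omega\big(|S|H\log(1+T/|S|)\big).$$
Choosing the harder of the two constructions proves the first assertion.

A state-wise learner does not use the coins at the decision states. Against it, we may use part 1 of the lemma in the second construction, with $N=\lceil T/\nu\rceil$. By (15), its loss is $\Omega(H\min\{T,n\sqrt{\nu T}\})$. This proves the second assertion. ∎
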